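\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hm}{\mathcal{H}^m}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\cre}{cr}
\DeclareMathOperator{\dv}{div}

\title{Optimal Tangent Estimation and Point Cloud Simplification under Bounded Total Mean Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees in manifold learning usually require positive reach, and hence a uniform bound on the Weingarten map. We show that an $L^1$ bound on its trace is enough. Let $n$ points be drawn, with density at least one, from a surface of dimension $m\ge2$ and total mean curvature at most $\Lambda$. The surface may have any topology, and may have edges, junctions and self-intersections. We prove that the minimax probability of missing the tangent space at a random point by more than $\alpha$ has order $\min\{1,(\Lambda^{m+1}/(\alpha n^{1/m}))^{1/m}\}$, with constants depending only on $m$. The estimator is obtained by convex programming. We apply it to point cloud simplification, where it attains the classical accuracy $N^{-2/m}$ with $N$ discs.
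\end{abstract}

\section{Introduction}

Most geometric inference from a point cloud starts with tangent spaces. Curvature estimation is an example. Cao, Li, Sun, Assadi and Zhang \cite{cao} find tangent and normal spaces by local PCA and then fit the Weingarten map by least squares. Their analysis treats the first step as exact. The standard theory of that step \cite{AL} assumes a lower bound on the reach. This bounds every principal curvature at every point and keeps different sheets of the manifold apart, so that a small Euclidean ball sees one nearly flat piece.

Our question comes from the last part of \cite{cao}, where a scanned surface is simplified by allotting points according to the absolute mean curvature. That rule looks only at the trace of the Weingarten map, and it is not clear that the trace says anything about the number of points a surface needs. Mean curvature vanishes on a catenoidal neck, however thin. It does not notice two sheets approaching or crossing, and a bound on its integral allows arbitrarily many handles. Can a surface be learned and compressed when nothing but its total mean curvature is controlled, and at what cost?

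Several works weaken the reach assumption. For $C^2$ manifolds of positive reach, Aamari and Levrard \cite{AL} showed that the minimax rate for tangent spaces is $n^{-1/m}$ up to a logarithm. They also showed that without the reach no estimator is uniformly consistent at a prescribed point. Aamari and Berenfeld \cite{AB} treat immersed manifolds and keep a pointwise curvature bound. Buet, Leonardi and Masnou \cite{BLM} approximate surfaces and their mean curvature within varifold theory. Boricaud and Buet \cite{BB} obtain statistical rates in that setting for uniformly piecewise $C^{1,a}$ sets with a controlled singular set. On the geometric side, Menne \cite{menne} proved that an integral varifold with finite total mean curvature is almost covered by countably many $C^2$ manifolds. That theorem does not say at which scale a given fraction of the surface looks flat, so it gives no sample size.

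\subsection{Our Contribution}

We determine the minimax risk under a bound $\Lambda$ on the total mean curvature and a lower bound on the density. Put
\begin{equation}\label{rate}
\rho_n(\alpha)=\Big(\frac{\Lambda^{m+1}}{\alpha\, n^{1/m}}\Big)^{1/m}.
\end{equation}
The smallest achievable probability of a tangent error larger than $\alpha$ at a random point has order $\min\{1,\rho_n(\alpha)\}$ (Theorems \ref{upper} and \ref{lower}). Equivalently, for small $\alpha$ and $\delta$,
\[
n\asymp\Lambda^{m(m+1)}\,\alpha^{-m}\,\delta^{-m^2}
\]
points are necessary and sufficient for accuracy $\alpha$ on all but a fraction $\delta$ of the surface. There is no logarithmic factor and no dependence on the ambient dimension. On any fixed fraction of the surface, the rate $n^{-1/m}$ of the positive reach model therefore survives. The mean square error has a different minimax order, $\Lambda^{1+1/m}n^{-1/m^2}$. As an application, $N$ discs computed from the raw cloud approximate any fixed fraction of the surface to order $N^{-2/m}$ (Theorem \ref{simplify}).

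The estimator selects no neighbors. It fits convex functions that are creased at as many sample points as possible, and reads the tangent space from a Hessian.

Several ideas are borrowed. Transport to a ball is the method of Castillon \cite{castillon} and of Brendle and Eichmair \cite{BE} for the Michael--Simon inequality; see \cite{tsiamis} for integral varifolds. Lemma \ref{step}(d) is an occupation estimate in the style of Krylov \cite{krylov}. The second order regularity of the creases of a convex function goes back to Zaj\'\i\v{c}ek \cite{zajicek} and Alberti \cite{alberti}. Reading normals from elongated dual cells is the principle of \cite{amenta,MOG}. The lower bound uses the Maxwell--Cremona correspondence between polyhedral convex functions and equilibrium stresses.

\paragraph{Outlines} Section \ref{algorithm} describes the model and the estimator. Section \ref{convergence} proves the upper and lower bounds. Section \ref{applications} treats simplification, and Section \ref{discussion} lists open questions. The appendices contain the quoted facts and the construction of a random walk used in the proofs.

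\section{Algorithm Description}\label{algorithm}

Let $2\le m<d$. The letters $c,C$ denote positive constants that depend only on $m$. They may change from line to line unless they carry a subscript. We identify a linear subspace with the orthogonal projection onto it, and $\|\cdot\|$ is the operator norm.

Let $P=f\,\hm|_S$ be a compactly supported probability measure, where $S\subset\R^d$ is a countably $m$-rectifiable Borel set. The approximate tangent space $T_x$ of $S$ exists for $P$-almost every $x$. The \emph{total mean curvature} of $P$ is the mass of its first variation,
\begin{equation}\label{firstvar}
\Lambda(P)=\sup\Big\{\int\Tr(T_x\,D\phi(x))\,dP(x):\ \phi\in C^\infty(\R^d,\R^d),\ |\phi|\le1\Big\}.
\end{equation}
For $\Lambda\ge1$, let $\mathcal P(\Lambda)$ be the class of such measures with $f\ge1$ on $S$ and $\Lambda(P)\le\Lambda$. Any other positive lower bound on $f$ reduces to this one by rescaling.

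\begin{example}
Let $P$ be uniform on a compact immersed manifold $\mathcal M$ of unit volume. Let $A_\xi$ be its Weingarten map in the normal direction $\xi$, and define the normal field $\mathbf H$ by $\langle\mathbf H,\xi\rangle=\Tr A_\xi$. The divergence theorem gives $\Lambda(P)\le\int_{\mathcal M}|\mathbf H|+\vol(\partial\mathcal M)$. For a closed triangle mesh of unit area, $\Lambda(P)$ is at most the sum over the edges of length times exterior dihedral angle.
\end{example}

For a smooth convex function $\Phi$ on $\R^d$, let $T_\Phi(x)$ be spanned by eigenvectors of $\nabla^2\Phi(x)$ for its $m$ smallest eigenvalues, and let $\lambda_\Phi(x)$ be the next eigenvalue. Wherever $\lambda_\Phi$ is large, $T_\Phi$ is usually close to the true tangent space.

\begin{prop}\label{certificate}
If $P\in\mathcal P(\Lambda)$ and $\Phi$ is smooth, convex and $L$-Lipschitz, then
\[
\int\lambda_\Phi(x)\,\|T_\Phi(x)-T_x\|^2\,dP(x)\le L\Lambda .
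\]
\end{prop}

\begin{proof}
We have $\nabla^2\Phi\ge\lambda_\Phi T_\Phi^\perp$. Since the two spaces have equal dimension, $\Tr(T_xT_\Phi^\perp)\ge\|T_\Phi^\perp T_x\|^2=\|T_\Phi-T_x\|^2$. Now take $\phi=\nabla\Phi/L$ in \eqref{firstvar}.
\end{proof}

The task is thus to learn a Lipschitz convex function with $\lambda_\Phi$ large on most of $S$. For $u$ convex on $\R^{m+1}$ and $s\ge0$, write
\[
\partial_su(z)=\{y:\ u(z')\ge u(z)+y\cdot(z'-z)-s\ \text{ for all }z'\},\qquad\partial u=\partial_0u.
\]
For a compact convex set $D$, put $w_D(\zeta)=\max_{y,y'\in D}(y-y')\cdot\zeta$. With $e_k$ the standard basis, the \emph{crease} of $u$ at $z$ is $\cre u(z)=\sum_{k=1}^{m+1}w_{\partial u(z)}(e_k)$. It lies between $\diam\partial u(z)$ and $(m+1)\diam\partial u(z)$.

\textbf{Projection}: Fix matrices $G_1,\dots,G_q\in\R^{(m+1)\times d}$, write $\ave_a=q^{-1}\sum_{a=1}^q$, and require the following for some $\gamma=\gamma(m)$.
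\begin{itemize}
\item[(G1)] $\ave_a|G_a\xi|^m\le\gamma^m|\xi|^m$ for all $\xi$. In particular $\ave_a|G_a\xi|\le\gamma|\xi|$.
\item[(G2)] For every subspace $W$ of dimension at most $m+1$, at least $9/10$ of the indices satisfy $|G_a\xi|\ge|\xi|/\gamma$ on $W$. We call these indices \emph{nondegenerate on $W$}.
\end{itemize}
If $d=m+1$, the identity matrix alone will do. In general, sufficiently many independent standard Gaussian matrices $G$ will do. Indeed, for $|\xi|=1$ and $\dim W=m+1$, the laws of $|G\xi|$ and of the least singular value of $G|_W$ depend only on $m$. The uniform law of large numbers on the sphere and on the Grassmannian, with a continuous cutoff in place of the indicator, then gives (G1) and (G2).

A \emph{system} is a tuple $\mathbf u=(u_1,\dots,u_q)$ of convex $1$-Lipschitz functions on $\R^{m+1}$.

\textbf{Crease Fitting}: Given a batch $X_1,\dots,X_N$ and a level $\delta\in(0,1)$, set
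\begin{equation}\label{params}
\ell=c_0\,\delta^{m-1}\Lambda^{-m},\qquad\kappa=\Lambda^{m+1}\delta^{-m},\qquad\varepsilon=\kappa N^{-2/m},
\end{equation}
with $c_0$ from Lemma \ref{flat}. Note that $\ell\kappa=c_0\Lambda/\delta$ and $\kappa\ge\Lambda/\delta$. Let $\widehat{\mathbf u}$ be a system maximizing $\sum_i\theta(\mathbf u,X_i)$, where
\begin{equation}\label{score}
\theta(\mathbf u,x)=\min\big\{1,\ 2\ave_a\min\{1,\cre u_a(G_ax)/\ell\}\big\}.
\end{equation}

\textbf{Smoothing}: With $g$ a standard Gaussian vector in $\R^{m+1}$, the function fitted to the batch is
\begin{equation}\label{smooth}
\Phi(x)=\ave_a\phi_a(G_ax),\qquad\phi_a(z)=\E\,\widehat u_a(z+\varepsilon g).
\end{equation}
It is smooth, convex and $\gamma$-Lipschitz.

\textbf{Aggregation}: Given $n$ points and an accuracy $\alpha\in(0,1]$, put $\delta_j=2^jC_1\rho_n(\alpha)$, where $C_1\ge2$ is fixed in the proof of Theorem \ref{upper}. If $\delta_0\ge1$, return any $m$-plane. Otherwise let $J$ be the first index with $\delta_J\ge1$. For $0\le j<J$, take disjoint batches of sizes $N_j=\lfloor2^{-j-1}n\rfloor$, and fit $\Phi_j$ to batch $j$ at level $\delta_j$. The estimator is
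\begin{equation}\label{estimator}
\widehat T=T_{\widehat\Phi},\qquad\widehat\Phi=\sum_{j<J}2^{-j}\Phi_j .
\end{equation}

\begin{remark}
Crease fitting is a finite convex program, with the same constraints as convex regression. The unknowns are numbers $v_{ai}$, normalized by $v_{a1}=0$, and vectors $y^\pm_{aik}$ in the unit ball, subject to
\[
v_{aj}\ge v_{ai}+y^\pm_{aik}\cdot G_a(X_j-X_i).
\]
In \eqref{score}, replace the crease at $X_i$ by $\sum_k(y^+_{aik}-y^-_{aik})\cdot e_k$. The objective is then concave and piecewise linear. Every system gives a feasible point with the same value. Conversely, a feasible point gives the system $u_a(z)=\max_{i,k,\pm}\{v_{ai}+y^\pm_{aik}\cdot(z-G_aX_i)\}$, whose value is at least as large. Ties, here and among eigenvalues, are broken measurably.
\end{remark}

\section{Convergence Rate}\label{convergence}

\subsection{Statistical Modeling}

Let $X_0,X_1,\dots,X_n$ be independent with law $P\in\mathcal P(\Lambda)$. An estimator of $T_{X_0}$ may use all of them. Ours is built from $X_1,\dots,X_n$ and evaluated at $X_0$. Its error probability is the expected fraction of wrong leave-one-out estimates in the cloud.

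Euclidean balls mix different sheets of $S$. In the analysis we replace them by one step of a random walk on $S$. Let $\Delta^-\psi(x)$ and $\Delta^+\psi(x)$ be the minimum and maximum of $\Tr(\Pi\,\nabla^2\psi(x))$ over $m$-dimensional subspaces $\Pi$. The next lemma is proved in Appendix \ref{walk}.

\begin{lemma}\label{kernel}
For each $r>0$ there are a Markov kernel $K_r$ and a function $H_r\ge0$ such that $\pi_r(dx,dx')=P(dx)K_r(x,dx')$ is symmetric, $\int H_r\,dP\le\Lambda$, and for $P$-almost every $x$, all smooth $1$-Lipschitz $\psi$ satisfy
\begin{equation}\label{dynkin}
K_r\Delta^-\psi(x)-H_r(x)\le\frac{K_r\psi(x)-\psi(x)}{r^2}\le K_r\Delta^+\psi(x)+H_r(x).
\end{equation}
\end{lemma}

We write $\E^r_x$ for expectation when $x+Z$ has law $K_r(x,\cdot)$. Call $x$ \emph{$r$-regular} if \eqref{dynkin} holds, $K_r(x,S)=1$ and $rH_r(x)\le1/16$. The other points have probability at most $16\Lambda r$.

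\begin{lemma}\label{step}
\textup{(a)} $|\E_x^rZ|\le r^2H_r(x)$ for almost every $x$. If $x$ is $r$-regular, then also
\begin{itemize}
\item[\textup{(b)}] $\E^r_x|Z|\le(m+2)r$;
\item[\textup{(c)}] $\E^r_x\dist(Z,\Pi)\ge r/4$ for every subspace $\Pi$ of dimension less than $m$;
\item[\textup{(d)}] $K_r(x,A)\le C\,P(A)^{1/m}/r$ for every Borel set $A$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), take $\psi$ linear. For (b) and (c), let $\varrho(x')=\dist(x'-x,\Pi)$ and $\psi=\sqrt{r^2+\varrho^2}-r$. Then
\[
\varrho-r\le\psi\le\varrho,\qquad r^2(r+\varrho)^{-3}\,\Pi^\perp\le\nabla^2\psi\le r^{-1}I.
\]
Hence $\Delta^+\psi\le m/r$, and the choice $\Pi=\{0\}$ gives (b). Since $\dim\Pi<m$, we also have $\Delta^-\psi\ge r^2(r+\varrho)^{-3}$. By \eqref{dynkin} and Jensen's inequality, $t=K_r\varrho(x)/r$ satisfies $t\ge(1+t)^{-3}-1/16$. This forces $t\ge1/4$.

For (d), we may assume that $A\subset S$ is compact. Fix $p>P(A)\ge\hm(A)$. By Hadamard's inequality and (G1), the Jacobians of the $G_a$ on any $m$-plane have average at most $\gamma^m$. By the area formula, at least half of the indices satisfy $\hm(G_aA)<2\gamma^mp$. Retain these indices.

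Let $G_{ak}$ be $G_a$ with row $k$ deleted. For retained $a$, the compact set $G_{ak}A$ lies in a bounded open subset of $\R^m$ of volume at most $Cp$. Take the potential of fact (F1) in Appendix \ref{facts} for this open set and mollify it. By the arithmetic-geometric mean inequality, we get a smooth convex $1$-Lipschitz $\psi_{ak}$ with $\Delta\psi_{ak}\ge cp^{-1/m}$ on $G_{ak}A$. The function $\psi=q^{-1}\sum_{a,k}\psi_{ak}\circ G_{ak}$, summed over retained $a$, is convex and $C$-Lipschitz.

Given an $m$-plane $\Pi$, at least $2/5$ of the indices are retained and nondegenerate on $\Pi$. For each of them, some $G_{ak}|_\Pi$ has all singular values at least $1/(\gamma\sqrt{m+1})$. Thus $\Delta^-\psi\ge cp^{-1/m}\mathbf 1_A$. Now \eqref{dynkin} and (b) give $p^{-1/m}K_r(x,A)\le C/r$.
\end{proof}

\subsection{Existence of Creases}

For a system $\mathbf u$ and a scale $r$, define
\[
B_a(x)=\E^r_x\,u_a(G_a(x+Z))-u_a(G_ax)+|G_a\E_x^rZ|.
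\]
For every $|y|\le1$,
\begin{equation}\label{bregman}
\E^r_x\big[u_a(G_a(x+Z))-u_a(G_ax)-y\cdot G_aZ\big]\le B_a(x).
\end{equation}
Taking $y\in\partial u_a(G_ax)$ shows that $B_a\ge0$. The next lemma says that every system is nearly affine along a typical step.

\begin{lemma}\label{affine}
We have $\int\ave_aB_a\,dP\le\gamma\Lambda r^2$. If $D=\partial_su_a(G_ax)$, then
\begin{equation}\label{width}
\E_x^r\,w_D(G_aZ)\le(m+2)(B_a(x)+s).
\end{equation}
\end{lemma}

\begin{proof}
Both marginals of $\pi_r$ equal $P$, so the first two terms of $B_a$ cancel on integration. Lemma \ref{step}(a) and (G1) bound the third. The set $D$ lies in the unit ball. With $y_0$ its centroid, fact (F3) gives
\[
w_D(\zeta)\le(m+2)\max_{y\in D}(y-y_0)\cdot\zeta\le(m+2)\big[u_a(G_ax+\zeta)-u_a(G_ax)-y_0\cdot\zeta+s\big].
\]
Now apply \eqref{bregman}.
\end{proof}

Say that $\mathbf u$ is \emph{$\ell$-creased} at $x$ if $\diam\partial u_a(G_ax)\ge\ell$ for at least half of the indices.

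\begin{lemma}\label{half}
If $P(E)=p>0$, then some system is $cp^{m-1}\Lambda^{-m}$-creased on a subset of $E$ of probability at least $p/2$.
\end{lemma}

\begin{proof}
We choose the system so that the sets $\partial_su_a$ have large volume. By \eqref{width} they are thin in $m$ directions, so they must be long in the last one.

Let $X$ have law $P(\cdot\mid E)$. By (F1) there are a system $\mathbf u$ and vectors $Y_a$, uniform in the unit ball of $\R^{m+1}$, with $Y_a\in\partial u_a(G_aX)$ almost surely. Put
\[
b_a(x,x')=\max_{y\in\partial u_a(G_ax')}\big[u_a(G_ax)-u_a(G_ax')-y\cdot G_a(x-x')\big]\ge0 .
\]
If $b_a(x,x')\le s$, then $\partial u_a(G_ax')\subset\partial_su_a(G_ax)$. Let $B_a'(x)=\int b_a(x,x')K_r(x,dx')$. The symmetry of $\pi_r$, together with \eqref{bregman} and \eqref{width} for $s=0$, gives $\int B_a'\,dP\le(m+3)\int B_a\,dP$.

Set $s=160(m+4)\gamma\Lambda r^2/p$. Let $E_r$ consist of the $r$-regular $x\in E$ with
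\[
K_r(x,E)\ge3/4,\qquad\ave_a(B_a+B_a')(x)\le s/40 .
\]
By Lemma \ref{affine}, the last condition fails with probability at most $p/4$. For a Lipschitz function $0\le\chi\le1$, Lemma \ref{step}(b) gives
\[
\pi_r(E\times E^c)\le2\|\mathbf 1_E-\chi\|_{L^1(P)}+(m+2)r\operatorname{Lip}\chi+16\Lambda r.
\]
Hence $\pi_r(E\times E^c)\to0$ as $r\to0$, and $P(E_r)\ge p/2$ for small $r$.

Fix $x\in E_r$ and let $D_a=\partial_su_a(G_ax)$. At least $9/10$ of the indices have $(B_a+B_a')(x)\le s/4$. For these, the set $A=\{x'\in E:b_a(x,x')\le s\}$ has $K_r(x,A)\ge1/2$, so $P(A)\ge cr^m$ by Lemma \ref{step}(d). Since $X\in A$ implies $Y_a\in D_a$, we get, using also \eqref{width},
\begin{equation}\label{fat}
\vol(D_a)\ge cr^m/p,\qquad\E_x^r\,w_{D_a}(G_aZ)\le Cs .
\end{equation}

Let $Z_1,\dots,Z_m$ be independent copies of $Z$, and put $V=|Z_1\wedge\dots\wedge Z_m|$. Applying Lemma \ref{step}(c) successively gives $\E V\ge(r/4)^m$. Let $\mathcal D_a$ be the event that $a$ is degenerate on the span of the $Z_i$. By (G2), $\ave_a\E[V\mathbf 1_{\mathcal D_a}]\le\E V/10$. So at least $4/5$ of the indices have $\E[V\mathbf 1_{\mathcal D_a}]\le\E V/2$, and therefore
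\begin{equation}\label{wedge}
\E|G_aZ_1\wedge\dots\wedge G_aZ_m|\ge cr^m .
\end{equation}

For a compact convex $D\subset\R^{m+1}$ and any $\zeta_1,\dots,\zeta_m$,
\[
\vol(D)\,|\zeta_1\wedge\dots\wedge\zeta_m|\le\diam(D)\prod_{i}w_D(\zeta_i).
\]
To see this, take a unit vector $\nu$ orthogonal to the $\zeta_i$, and note that $y\mapsto(\zeta_1\cdot y,\dots,\zeta_m\cdot y,\nu\cdot y)$ maps $D$ into a box. Insert $\zeta_i=G_aZ_i$ and take expectations. By \eqref{fat} and \eqref{wedge}, at least $7/10$ of the indices satisfy
\[
\diam D_a\ge\frac{cr^{2m}}{ps^m}\ge cp^{m-1}\Lambda^{-m}.
\]

Finally let $r\to0$ along a sequence. The points lying in infinitely many $E_r$ have probability at least $p/2$. At such a point, one set of indices recurs infinitely often. The compact sets $\partial_su_a(G_ax)$ decrease to $\partial u_a(G_ax)$ as $s\downarrow0$, so the bound on the diameter passes to the limit.
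\end{proof}

The next lemma takes the place of the reach. A manifold of reach $\tau$ satisfies $\dist(x'-x,T_x)\le|x'-x|^2/(2\tau)$ for all pairs of points. We obtain an averaged inequality of this kind along the walk, at every scale.

\begin{lemma}\label{flat}
There is $c_0>0$ with the following property. For $\delta\in(0,1)$ and $\ell,\kappa$ as in \eqref{params}, some system is $\ell$-creased on a set $F$ with $P(F)\ge1-\delta$, and
\begin{equation}\label{flatness}
\int_F\E_x^r\dist(Z,T_x)\,dP(x)\le C\delta\kappa r^2\qquad\text{for all }r>0.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{half} to $S$, then to the part not yet creased, and so on, until that part has probability at most $\delta$. The sets treated have probabilities $p_j>\delta$ with $p_{j+1}\le p_j/2$. Add the resulting systems with weights $\frac12(\delta/p_j)^{m-1}$. The weights sum to at most one because $m\ge2$. Subdifferentials add, so the sum is $\ell$-creased on a set $F$ as required.

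By (F2), for almost every $x\in F$ each $u_a\circ G_a$ is differentiable at $x$ along $T_x$. For half of the indices there are $y,y'\in\partial u_a(G_ax)$ with $|y-y'|\ge\ell$, and differentiability forces $G_a^{\rm t}(y-y')\perp T_x$. Let $\xi\notin T_x$ and $W=T_x\oplus\R\xi$. If $a$ is also nondegenerate on $W$, then $WG_a^{\rm t}(y-y')$ has length at least $\ell/\gamma$ and is normal to $T_x$. Thus $|(y-y')\cdot G_a\xi|\ge\ell\dist(\xi,T_x)/\gamma$. It follows that
\[
\ave_a w_{\partial u_a(G_ax)}(G_a\xi)\ge\frac{2\ell}{5\gamma}\dist(\xi,T_x)\qquad\text{for all }\xi .
\]
Take $\xi=Z$. Lemma \ref{affine} bounds the left side of \eqref{flatness} by $C\Lambda r^2/\ell\le C\delta\kappa r^2$.
\end{proof}

\subsection{Error Probability and Mean Square Error}

The fitted system need not resemble the one in Lemma \ref{flat}. We show that its creases at the sample points nevertheless force a large Hessian at a new point.

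\begin{lemma}\label{batch}
Let $\Phi$ be fitted to $X_1,\dots,X_N$ at level $\delta$. Suppose that $\kappa N^{-1/m}\le c_2$, where $c_2$ is small enough. Then there is an event $\mathcal O$, determined by $X_0,\dots,X_N$, such that
\[
\PP(\mathcal O\mid X_0)\le1/4,\qquad\PP\big(\{\lambda_\Phi(X_0)<c\ell/\varepsilon\}\setminus\mathcal O\big)\le C\delta .
\]
\end{lemma}

\begin{proof}
Let $h=(64C_3/N)^{1/m}$, with $C_3$ chosen below, and let $r=256(m+2)h$. Choose $c_2$ so that $\kappa r\le1/16$. Call $x$ \emph{good} if, for both $t=h$ and $t=r$, it is $t$-regular and $\E_x^t\dist(Z,T_x)\le\kappa t^2$. By \eqref{flatness} and $16\Lambda r\le16\delta\kappa r\le\delta$, the other points have probability at most $C\delta$.

\emph{Step 1: a creased sample point near $X_0$.} For good $x$, Lemma \ref{step}(d) shows that $K_h(x,\cdot)$ has a density $k(x,\cdot)$ with respect to $P$. Choose it jointly measurable, and set $k(x,\cdot)=0$ for the other $x$. Then $\int k(x,x')\,dP(x)\le1$ for almost every $x'$. Let $\Sigma(x)$ be the set of $x'$ with
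\[
|x'-x|\le8(m+2)h,\qquad\dist(x'-x,T_x)\le8\kappa h^2,\qquad k(x,x')\le C_3h^{-m}.
\]
For good $x$, each of the first two conditions fails with $K_h(x,\cdot)$-probability at most $1/8$. The third fails on a set of $P$-measure at most $h^m/C_3$. By Lemma \ref{step}(d), we can fix $C_3$ so that $K_h(x,\Sigma(x))\ge1/2$.

Let $\mathcal O$ be the event that $X_0$ is good and
\[
\frac1N\sum_{i=1}^Nk(X_0,X_i)\mathbf 1\{X_i\in\Sigma(X_0)\}<\frac14 .
\]
Given a good $X_0$, this average has mean at least $1/2$ and variance at most $C_3/(Nh^m)=1/64$. So $\PP(\mathcal O\mid X_0)\le1/4$.

Let $I=\{i:\theta(\widehat{\mathbf u},X_i)<1/2\}$. The system of Lemma \ref{flat} has $\theta=1$ on $F$, so optimality of $\widehat{\mathbf u}$ gives $\E|I|\le2\delta N$. Integrating first in $X_0$, we see that $N^{-1}\sum_{i\in I}k(X_0,X_i)$ has mean at most $2\delta$. It is therefore less than $1/4$ except with probability $8\delta$.

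Let $B_a$ refer to $\widehat{\mathbf u}$ at scale $r$, and apply Lemma \ref{affine} conditionally on the batch. Outside $\mathcal O$ and an event of probability $C\delta$, the point $x=X_0$ is good,
\begin{equation}\label{event}
\ave_aB_a(x)\le\Lambda r^2/\delta\le C\ell\kappa r^2,
\end{equation}
and some $X_i\in\Sigma(x)$ has $\theta(\widehat{\mathbf u},X_i)\ge1/2$. We work on this event and put $v=X_i-x$. Note that $|v|\le r/32$.

\emph{Step 2: the crease passes close to $X_0$.} By \eqref{score}, at least $1/5$ of the indices have $\cre\widehat u_a(G_aX_i)\ge\ell/20$. Let
\[
M_a=\E^r_x|G_aT_x^\perp Z|+|G_aT_x^\perp v|,
\]
so that $\ave_aM_a\le C\kappa r^2$. By Markov's inequality, at least $3/20$ of the indices have such a crease and also satisfy $B_a(x)\le C\ell\kappa r^2$ and $M_a\le C\kappa r^2$. Call these indices \emph{active}, and fix one.

Choose $y_0\in\partial\widehat u_a(G_ax)$ and put
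\[
b(\zeta)=\widehat u_a(G_ax+\zeta)-\widehat u_a(G_ax)-y_0\cdot\zeta\ge0 .
\]
There is $y\in\partial\widehat u_a(G_aX_i)$ such that $z=y-y_0$ has $|z|\ge c\ell$. Since $z\in\partial b(G_av)$ and $b\ge0$,
\begin{equation}\label{hinge}
b(\zeta)\ge\big(z\cdot(\zeta-G_av)\big)_+\qquad\text{for all }\zeta.
\end{equation}
Let $\xi=T_xG_a^{\rm t}z$. Take $\zeta=G_aZ$ in \eqref{hinge} and use \eqref{bregman}. This gives
\[
\E_x^r\big(\xi\cdot(Z-v)\big)_+\le B_a(x)+|z|M_a\le C|z|\kappa r^2 .
\]
If $\xi\ne0$, Lemma \ref{step}(c) with $\Pi=T_x\cap\xi^\perp$ gives $\E^r_x|\xi\cdot Z|\ge|\xi|(r/4-\kappa r^2)$. Also $|\E^r_xZ|\le r/16$. Hence $\E^r_x(\xi\cdot Z)_+\ge|\xi|r/16$, and the left side above is at least $|\xi|r/32$. So $|\xi|\le C|z|\kappa r$, and
\begin{equation}\label{offset}
z\cdot G_av\le|\xi||v|+|z|M_a\le C|z|\kappa r^2\le C|z|\varepsilon .
\end{equation}

\emph{Step 3: the Hessian.} Convexity gives $\zeta\cdot\nabla b(\zeta)\ge b(\zeta)$ almost everywhere. By Gaussian integration by parts, \eqref{hinge} and \eqref{offset},
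\[
\Delta\phi_a(G_ax)=\frac{\E[g\cdot\nabla b(\varepsilon g)]}{\varepsilon}\ge\frac{\E\,b(\varepsilon g)}{\varepsilon^2}\ge\frac{|z|}{\varepsilon}\,\E(g_1-C)_+\ge\frac{c\ell}{\varepsilon}.
\]
Let $W$ be spanned by eigenvectors of $\nabla^2\Phi(x)$ for its $m+1$ smallest eigenvalues. At least $1/20$ of the indices are active and nondegenerate on $W$. For these, $G_aWG_a^{\rm t}\ge\gamma^{-2}I$. All the $\phi_a$ are convex, so
\[
(m+1)\lambda_\Phi(x)\ge\Tr(W\nabla^2\Phi(x))=\ave_a\Tr\big(G_aWG_a^{\rm t}\,\nabla^2\phi_a(G_ax)\big)\ge c\ell/\varepsilon .\qedhere
\]
\end{proof}

Aggregation removes the event $\mathcal O$ without costing a logarithm.

\begin{theorem}\label{upper}
For all $d>m\ge2$, $\Lambda\ge1$, $n\ge1$ and $\alpha\in(0,1]$, the estimator \eqref{estimator} satisfies
\[
\sup_{P\in\mathcal P(\Lambda)}\E\min\Big\{1,\frac{\|\widehat T(X_0)-T_{X_0}\|^2}{\alpha^2}\Big\}\le C\rho_n(\alpha).
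\]
In particular, the error exceeds $\alpha$ with probability at most $C\rho_n(\alpha)$. For $\alpha=1$, the mean square error is at most $C\Lambda^{1+1/m}n^{-1/m^2}$.
\end{theorem}

\begin{proof}
We may assume $\delta_0<1$. Since $\delta_0\ge2/n$, we have $2^J<2/\delta_0\le n$, so $N_j\ge2^{-j-2}n$ for $j<J$. The parameters of batch $j$ therefore satisfy
\[
\kappa_jN_j^{-1/m}\le2^{-jm+(j+2)/m}C_1^{-m}\alpha\le2^{1-j}C_1^{-m}\alpha .
\]
Fix $C_1$ with $2C_1^{-m}\le c_2$. Then Lemma \ref{batch} applies to every batch, and
\[
\frac{\ell_j}{\varepsilon_j}=\frac{c_0\Lambda}{\delta_j\,(\kappa_jN_j^{-1/m})^2}\ge\frac{c\,2^j\Lambda}{\delta_0\alpha^2}.
\]
Let $\mathcal O_j$ and $\mathcal F_j=\{\lambda_{\Phi_j}(X_0)<c\ell_j/\varepsilon_j\}$ be the events of that lemma, and let $\mathcal F=\bigcap_j\mathcal F_j$. Given $X_0$, events from different batches are independent. Splitting according to the first $j$ for which $\mathcal O_j$ does not occur,
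\[
\PP(\mathcal F)\le4^{-J}+\sum_{j<J}4^{-j}\,\PP(\mathcal F_j\setminus\mathcal O_j)\le\delta_0+C\sum_j2^{-j}\delta_0\le C\delta_0 .
\]
Since $\nabla^2\widehat\Phi\ge2^{-j}\nabla^2\Phi_j$, outside $\mathcal F$ we have $\lambda_{\widehat\Phi}(X_0)\ge c\Lambda/(\delta_0\alpha^2)$. The function $\widehat\Phi$ is $2\gamma$-Lipschitz and independent of $X_0$. Proposition \ref{certificate} gives
\[
\E\big[\|\widehat T(X_0)-T_{X_0}\|^2\mathbf 1_{\mathcal F^c}\big]\le C\delta_0\alpha^2 .\qedhere
\]
\end{proof}

\begin{remark}\label{rough}
The sampling density needs no regularity. Suppose the points have law $P'$ with $1/b\le dP'/dP\le b$ for some $P\in\mathcal P(\Lambda)$. In Step 1, replace the threshold $1/4$ for the two averages by $1/(4b)$, and take $Nh^m=64b^3C_3$. Every other integral over a sample point has a nonnegative integrand and grows by at most a factor $b$. So Theorem \ref{upper} holds with constants depending on $m$ and $b$.
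\end{remark}

\subsection{Lower Bound}

The hardest surfaces are thin foams. They consist of many sheets crossing at small angles, with a hidden bubble at each crossing.

\begin{theorem}\label{lower}
There are $\alpha_0,\Lambda_0>0$, depending only on $m$, such that for all $d>m\ge2$, $\Lambda\ge\Lambda_0$, $n\ge1$ and $0<\alpha\le\alpha_0$, every estimator $\widetilde T=\widetilde T(X_0,\dots,X_n)$ satisfies
\[
\sup_{P\in\mathcal P(\Lambda)}\PP\big(\|\widetilde T-T_{X_0}\|>\alpha\big)\ge c\min\{1,\rho_n(\alpha)\}.
\]
Hence the minimax mean square error has order $\min\{1,\Lambda^{1+1/m}n^{-1/m^2}\}$.
\end{theorem}

\begin{proof}
We work in $\R^{m+1}\subset\R^d$, with coordinates $(x,z)\in\R^m\times\R$. The parameters are $\beta\in(0,1]$, a length $h\le h_n=((16m+8)n)^{-1/m}$, and integers $Q,R\ge2$.

\emph{The sheets.} Over the cube $[0,Rh]^m$, take the graphs $z=\beta hj$, $1\le j<Q$, with density $4$. Add the zigzag graphs
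\[
z=\beta\dist(x_k+jh,\,2Qh\mathbb Z),\qquad1\le j\le2Q,\quad1\le k\le m,
\]
with density $4\sqrt{1+\beta^2}$. The total mass is at most $CQ(Rh)^m$. The first variation is carried by the boundaries of the graphs and by the folds of the zigzags. Each fold has angle at most $2\beta$. For each $k$, exactly two zigzags fold over each value $x_k\in h\mathbb Z$. So the total mean curvature is at most
\begin{equation}\label{cost}
C(Q+\beta R)(Rh)^{m-1}.
\end{equation}

\emph{The bubbles.} Let $\varphi$ be convex and piecewise affine. The measure $\Delta\varphi$ lives on the walls between its pieces, with density equal to the length of the jump of $\nabla\varphi$. Multiplying this measure by the tangent projection gives $(\Delta\varphi)I-\nabla^2\varphi$, which is divergence free. Hence a compactly supported change of $\varphi$ alters neither the mass nor the first variation.

Consider the $(R-1)^m(Q-1)$ points $(hi,\beta hl)$ with $i\in\{1,\dots,R-1\}^m$ and $1\le l<Q$. In coordinates centered at one of them, its \emph{cell} is $\{\max_k|x_k|<h/2,\ |z|<\beta h/2\}$. In the cell, the sheets contain as a summand the measure $\Delta\varphi$ for
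\[
\varphi(x,z)=2|z|+2\sum_{k=1}^m|z-\beta x_k|.
\]
This summand has mass at most $(8m+4)h^m\le1/(2n)$. Replace it by $\Delta\varphi_{\sigma,t}$, where
\[
\varphi_{\sigma,t}=\max\{\varphi,\ \sigma z+t\},\qquad\sigma\in\{-1,1\},\quad0<t<\beta h/3 .
\]
Since $\varphi-\sigma z\ge\max\{|z|,\beta|x_1|,\dots,\beta|x_m|\}$, the change is compactly supported in the cell. On the new walls the last component of the jump is an odd integer, so the density is at least one.

\emph{The parameters.} Let $U$ be the part of the cell where $z>0$, $z>\beta x_k$ for all $k$, and $\varphi+z<\beta h/3$. By scaling, $\vol(U)=c\beta h^{m+1}$. On $U$ the function $\varphi-\sigma z$ is linear, with values in $(0,\beta h/3)$ and gradient
\[
\nu_\sigma=(-2\beta,\dots,-2\beta,\ 2m+2-\sigma).
\]
The planes $\nu_1^\perp$ and $\nu_{-1}^\perp$ are at distance at least $c\beta$. Take $\beta=C\alpha$ so that this distance exceeds $2\alpha$, and choose $\alpha_0$ so that $\beta\le1$.

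For a small constant $\eta$, put $\Lambda_0=2/\eta$, $L=\eta\Lambda\ge2$, and
\[
\delta=\min\{\eta,(L^{m+1}h_n/\beta)^{1/m}\},\quad h=\frac{\beta\delta^m}{L^{m+1}},\quad Q=\lceil L^m\delta^{1-m}\rceil,\quad R=\lceil L^m\delta^{1-m}/\beta\rceil .
\]
Then $h\le h_n$ and $Rh\asymp\delta/L$. The mass is at most $C\delta$, the bound \eqref{cost} is at most $CL$, and there are at least $c\delta h^{-m}$ cells. Add a distant flat disc of density one to make the total mass one. For $\eta$ small, every measure so obtained lies in $\mathcal P(\Lambda)$.

\emph{The risk.} Draw $(\sigma,t)$ uniformly and independently for each cell. Label each observation by the modified summand from which it is drawn, if there is one. The law of the labels does not depend on the pairs $(\sigma,t)$.

Fix a cell. With probability at least $1/2$, none of $X_1,\dots,X_n$ carries its label, and then these points are independent of its pair $(\sigma,t)$. By the coarea formula, the average of $\Delta\varphi_{\sigma,t}$ over $t$ has Lebesgue density $3|\nu_\sigma|^2/(\beta h)\ge3/(\beta h)$ on $U$, for either sign $\sigma$. The tangent plane there is $\nu_\sigma^\perp$. For each position of $X_0$ in $U$, the estimate is more than $\alpha$ away from one of the two planes. So the event that $X_0$ carries this label contributes at least
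\[
\frac12\cdot\frac12\cdot\frac{3\vol(U)}{\beta h}\ge ch^m
\]
to the average error probability. Summing over the cells gives $c\delta\ge c\min\{1,\rho_n(\alpha)\}$. The last assertion follows from the case $\alpha=\alpha_0$ and Theorem \ref{upper}.
\end{proof}

\subsection{Comparison with Other Estimators}

A bound on the reach bounds the mean curvature. So by rescaling and Remark \ref{rough}, our model contains the noiseless $C^2$ model of \cite{AL}. There, local fitting controls the error at all sample points at once. Theorem \ref{upper} allows an exceptional fraction, and Theorem \ref{lower} shows that both its presence and its size are forced.

The estimator of \cite{BB} is based on local covariance matrices. It recovers the varifold in bounded Lipschitz distance, at a proved rate that is at best $n^{-1/(m+2)}$. The authors point out that minimax lower bounds are missing for models of low regularity. Their class and loss differ from ours, and neither result contains the other. To our knowledge, Theorems \ref{upper} and \ref{lower} are the first uniform rates for tangent estimation under an integral hypothesis on the mean curvature alone.

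\section{Application to Point Cloud Simplification}\label{applications}

We return to the question raised by \cite{cao}. Fix $\delta\in(0,1)$, let $\kappa=\Lambda^{m+1}\delta^{-m}$, and let $n^{-1/m}\le h\le1/\kappa$. Build $\widehat T$ from $n$ points with $\alpha=\kappa h$. Keep $N$ further independent points $Y_1,\dots,Y_N$ with law $P$. The simplified surface $\widehat S$ is the union of the discs with center $Y_i$, radius $8(m+2)h$ and direction $\widehat T(Y_i)$.

\begin{theorem}\label{simplify}
For every $P\in\mathcal P(\Lambda)$,
\[
\PP\big(\dist(X_0,\widehat S)>8(m+3)\kappa h^2\big)\le C\delta+e^{-cNh^m}.
\]
\end{theorem}

\begin{proof}
Let $F$ be as in Lemma \ref{flat}, and let $F'=\{x\in F:\|\widehat T(x)-T_x\|\le\kappa h\}$. Since $\rho_n(\kappa h)\le\delta$, Theorem \ref{upper} gives $\E P(F')\ge1-C\delta$. Use the symmetry of $\pi_h$, \eqref{flatness}, the bound $\Lambda h\le\delta$, and Markov's inequality. Except with probability $C\delta$, the point $x=X_0$ is $h$-regular and
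\[
K_h(x,F')\ge\frac78,\qquad\int_F\dist(x-x',T_{x'})\,K_h(x,dx')\le\kappa h^2 .
\]
Consider the points $x'\in F'$ with $|x-x'|\le8(m+2)h$ and $\dist(x-x',T_{x'})\le8\kappa h^2$. They have $K_h(x,\cdot)$-measure at least $5/8$, and so $P$-measure at least $ch^m$ by Lemma \ref{step}(d). Except with probability $e^{-cNh^m}$, some $Y_i$ is among them. Its disc passes within $8\kappa h^2+8(m+2)h\cdot\kappa h$ of $x$.
\end{proof}

For fixed $\delta\le1/2$ and large $N\le n$, take $h=C(\log(1/\delta)/N)^{1/m}$. The discs then have bounded total volume and approximate all but an expected fraction $C\delta$ of the surface to order $N^{-2/m}$. This is the accuracy that tangent discs give on a round sphere. Thus the total mean curvature alone bounds the size of a simplified cloud, whatever the number of necks and sheets.

\section{Discussions and Future Works}\label{discussion}

The integral of the mean curvature can replace the reach in tangent estimation and in simplification. For tangent estimation we have found the price up to constants. Three questions remain.

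\textbf{Smooth Surfaces}. The foams in Theorem \ref{lower} have junctions and unequal densities. Theorem \ref{upper} applies to uniformly sampled smooth closed manifolds, but we do not know whether its dependence on $\Lambda$ and on the exceptional fraction is sharp for that subclass.

\textbf{Adaptation and Computation}. The estimator takes $m$, $\Lambda$ and $\alpha$ as inputs. Its program has of order $qn^2$ constraints, and we have not tested it numerically. Proposition \ref{certificate} suggests a way to tune it, since $\lambda_\Phi$ can be evaluated on held-out points without knowing their tangent spaces.

\textbf{The Weingarten Map}. Inequality \eqref{flatness} bounds the bending of the surface at every scale, but gives no control of how it varies between scales. It would be useful to know which further integral hypothesis makes the Weingarten map itself estimable at a uniform rate.

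\appendix

\section{Quoted Facts}\label{facts}

\begin{itemize}
\item[(F1)] Let $X$ be a bounded random vector in $\R^k$. There are a convex $1$-Lipschitz function $u$ and, on an extended probability space, a vector $Y$ uniform in the unit ball $\mathbb B^k$, such that $Y\in\partial u(X)$ almost surely. If $X$ is uniform on a bounded open set $O$, the almost everywhere defined Hessian of $u$ has determinant $\vol(\mathbb B^k)/\vol(O)$ almost everywhere in $O$. Its trace is at most the distributional Laplacian. See \cite[Chapters 2 and 4]{villani}.
\item[(F2)] Let $S$ be countably $m$-rectifiable with $\hm(S)<\infty$. For every Lipschitz function on $\R^d$ and $\hm$-almost every $x\in S$, its restriction to $x+T_x$ is differentiable at $x$. For a linear map $G$ and a Borel set $A\subset S$, the measure $\hm(GA)$ is at most the integral over $A$ of the Jacobian of $G|_{T_x}$. See \cite[Chapter 2]{AFP}.
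\item[(F3)] If $D\subset\R^k$ is compact and convex, and $y_0$ is its centroid within its affine hull, then $-(D-y_0)\subset k(D-y_0)$. See \cite{schneider}.
\end{itemize}

\section{The Random Walk}\label{walk}

\begin{proof}[Proof of Lemma \ref{kernel}]
Let $\Omega$ be an open ball containing the closed $1$-neighborhood of the support of $P$. For $0<\tau<1$, let $\eta_\tau$ be a standard mollifier, and put
\[
\omega=P*\eta_\tau+\tau,\qquad A=(T_x\,P)*\eta_\tau+\tau\frac md I\qquad\text{on }\overline\Omega .
\]
Both are smooth, $\omega$ is positive, and $A$ is positive definite. The matrix $A/\omega$ is an average of projections of rank $m$, so
\begin{equation}\label{sandwich}
\omega\,\Delta^-\psi\le\Tr(A\nabla^2\psi)\le\omega\,\Delta^+\psi .
\end{equation}
By \eqref{firstvar}, $\int_\Omega|\dv A|\le\Lambda$.

For $\chi\in C(\overline\Omega)$, let $w=\mathcal R\chi\in C(\overline\Omega)$ solve
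\[
\omega w-r^2\dv(A\nabla w)=\omega\chi\ \text{ in }\Omega,\qquad\partial_\nu w=0\ \text{ on }\partial\Omega .
\]
Here $A$ is a multiple of the identity near $\partial\Omega$. The operator $\mathcal R$ fixes constants, is positive by the maximum principle, and is symmetric in $L^2(\omega)$. It is therefore a Markov kernel, and $\pi^\tau=\omega(x)\,dx\,\mathcal R(x,dx')$ is symmetric. Symmetry and two integrations by parts give
\[
\frac1{r^2}\int_\Omega\chi\,(\mathcal R\psi-\psi)\,\omega=\int_\Omega w\Tr(A\nabla^2\psi)+\int_\Omega w\,\dv A\cdot\nabla\psi-\frac{\tau m}d\int_{\partial\Omega}w\,\partial_\nu\psi .
\]
Let $\chi\ge0$ and let $\psi$ be $1$-Lipschitz. By \eqref{sandwich}, the first term on the right lies between the two integrals $\iint\chi(x)\Delta^\mp\psi(x')\,d\pi^\tau$. The sum of the other two is at most
\[
\mu^\tau(\chi):=\int_\Omega\mathcal R\chi\,|\dv A|+\tau\int_{\partial\Omega}\mathcal R\chi
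\]
in absolute value. This formula defines a positive measure $\mu^\tau$ of mass at most $\Lambda+\tau\,\mathcal H^{d-1}(\partial\Omega)$.

Let $\tau\to0$ along a sequence for which $\pi^\tau\to\pi_r$ and $\mu^\tau\to\mu$ weakly. Then $\pi_r$ is symmetric with marginals $P$, and $\mu$ has mass at most $\Lambda$. Disintegrate $\pi_r$ to obtain $K_r$. Since $\Delta^\pm\psi$ are continuous, the limit gives the inequalities of measures
\[
(K_r\Delta^-\psi)\,P-\mu\le r^{-2}(K_r\psi-\psi)\,P\le(K_r\Delta^+\psi)\,P+\mu .
\]
Let $H_r$ be the density of the part of $\mu$ that is absolutely continuous with respect to $P$. Then \eqref{dynkin} holds almost everywhere for each $\psi$. Because $C^2(\overline\Omega)$ is separable, one null set serves for all $\psi$.
\end{proof}

\end{document}
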